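# A Short Proof of the Structure Theorem for Minimal Perfect Critical Sets of Lobsters

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A set of leaders controls an undirected network exactly when it meets every minimal perfect critical set (MPCS), that is, every minimal support of a Laplacian eigenvector. Dai's structure theorem describes how an MPCS of a lobster begins along the spine, provided that it meets the spine and does so only in vertices of degree at least 3. We give a short proof directly from the eigenvalue equation, which we reduce to the recurrence $y_{j-1}+y_{j+1}=y_j$. The proof needs no auxiliary theorem, applies to every lobster, and avoids two normalizations made in the original. The same recurrence determines all MPCSs that satisfy the degree condition.

**Keywords:** controllability; leader set; Laplacian eigenvector; minimal support; lobster

## 1. Introduction

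In a leader–follower network, a few agents receive external commands and the others react to their neighbors. Whether the leaders can steer the whole network depends on where the Laplacian eigenvectors vanish. It is therefore useful to recognize the supports of these eigenvectors from the graph alone. The main theorem of Dai [1, Theorem 5] does this for a class of supports in lobsters. The purpose of this paper is to prove that theorem more simply.

### 1.1 Graphical Model and Notations

A network is a finite connected simple graph $G=(V,E)$. We write $u\sim v$ for adjacency and $d(v)$ for the degree of $v$. A *leaf* is a vertex of degree 1. The Laplacian $\boldsymbol L$ acts on $\boldsymbol y\in\mathbb R^V$ by
$$(\boldsymbol{Ly})_v=d(v)y_v-\sum_{u\sim v}y_u .$$
An eigenvector always means a nonzero eigenvector of $\boldsymbol L$. Its *support* is $\{v: y_v\ne0\}$. The unit vector at $v$ is $\boldsymbol e_v$.

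### 1.2 Literature Review

The leader–follower model is due to Tanner [2]. Eigenvector criteria for its controllability appear in [3,4], and trees are studied in [5]. Dai, Yu and Xie [6] introduced MPCSs and examined them for paths and for graphs with attached paths. Dai went on to general trees [7] and to lobsters [1].

The only earlier proof of the structure theorem known to us is the one in [1]. It treats lobsters formed by attaching paths to the spine. It uses a lemma on neighbor counts and two normalizations of the MPCS, which are introduced on the basis of four preceding theorems. It excludes the eigenvalue 1 by means of a tridiagonal matrix, derives $(\lambda-1)(\lambda-2)=1$, and then solves a separate linear system for each of three conclusions.

We keep Dai's plan of first excluding the eigenvalue 1 and then deriving this quadratic equation. The simplification is that the preceding theorems and the normalizations are not needed, one inequality replaces the matrix, and one identity and one recurrence replace the three linear systems.

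The devices we use are standard, and each is verified where it occurs. The eigenvector carried by two leaves with a common neighbor is known as a Faria vector [8,9]. Looking at an entry of largest modulus is the usual argument behind the diagonal dominance invoked in [1]. Eliminating branches to obtain a recurrence along a path is an instance of Schur reduction; see [10].

### 1.3 Preliminary Results

Let $F$ be the set of followers and $\overline F=V\setminus F$ the set of leaders. The followers obey $\boldsymbol x'=\boldsymbol{Ax}+\boldsymbol{Bu}$, where $\boldsymbol A$ and $\boldsymbol B$ are the $F\times F$ and $F\times\overline F$ blocks of $\boldsymbol L$. The following criterion motivates the problem, but none of our proofs uses it.

**Proposition 1** [3,4]

This system is controllable if and only if no eigenvector vanishes on all of $\overline F$.

Section 2 recalls the definitions and writes out the eigenvalue equation. Section 3.1 contains the whole proof of the structure theorem, and Section 3.2 extends the theorem to a classification. Section 4 gives two examples, and Section 5 concludes.

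## 2. Minimal Perfect Critical Set

### 2.1 Definitions

**Definition 1** [1,6]

A *perfect critical set* (PCS) is the support of an eigenvector. A PCS is *minimal* (an MPCS) if it properly contains no PCS, for any eigenvalue.

**Remark 1**

Every PCS contains an MPCS. By Proposition 1, the leader sets that control $G$ are therefore those that meet every MPCS.

### 2.2 The eigenvalue equation

Put $t=1-\lambda$. Then $\boldsymbol{Ly}=\lambda\boldsymbol y$ reads
$$\sum_{u\sim v}y_u=\bigl(d(v)-1+t\bigr)y_v\qquad(v\in V).\tag{1}$$
In particular,
$$y_u=t\,y_w\qquad\text{whenever $w$ is a leaf adjacent to $u$.}\tag{2}$$

## 3. MPCSs of Lobsters

### 3.1 Main theorem

A *lobster*, or 2-distant tree, is a tree with a longest path $P=v_1v_2\cdots v_n$, its *spine*, such that every vertex is within distance 2 of $P$. The ends $v_1$ and $v_n$ are leaves.

Call a neighbor of $v_j$ outside $P$ a *child* of $v_j$. All other neighbors of a child are leaves. Let $p1(v_j)$ and $p2(v_j)$ count the vertices at distance 1 and 2 from $v_j$ that are reached without using an edge of $P$.

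The next statement contains [1, Theorem 5]. The further assumption $p1(v_i)+p2(v_i)>0$ made there follows from $d(v_i)\ge3$.

**Theorem 1**

Let $S$ be an MPCS of a lobster with spine $P$. Suppose that $S$ meets $P$ and that $d(v)\ge3$ for all $v\in S\cap V(P)$. Let $v_i$ be the first spine vertex in $S$. Then

(a) a pendant path of length 2 is attached to $v_{i-1}$ outside $P$, so $p2(v_{i-1})\ge1$;

(b) every $v_j\in S$ has exactly one child, and this child is a leaf; in particular, $p1(v_i)=1$ and $p2(v_i)=0$;

(c) $v_{i+1}\in S$;

(d) $v_{i+2}\notin S$.

**Proof** Let $\boldsymbol y$ be an eigenvector with support $S$ and eigenvalue $1-t$, and write $y_j=y_{v_j}$. The degree condition gives $v_1,v_n\notin S$. Minimality is used only to see that
$$\text{each vertex of $S$ is adjacent to at most one leaf.}\tag{3}$$
Indeed, two such leaves $w,w'$ would lie in $S$ by (2), and $\boldsymbol e_w-\boldsymbol e_{w'}$ would be an eigenvector, for the eigenvalue 1, whose support is a proper subset of $S$.

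First, $t\ne0$. Take the least $j$ for which $|y_j|$ is largest, so that $v_j\in S$. If $t=0$, then by (2) $\boldsymbol y$ vanishes at every neighbor of a leaf. So no child of $v_j$ is a leaf. Each child is therefore adjacent to a leaf and has value 0. Now (1) gives the contradiction
$$2|y_j|\le\bigl(d(v_j)-1\bigr)|y_j|=|y_{j-1}+y_{j+1}|<2|y_j|.$$

Next, let $u$ be a child of any $v_j$, and let $k=d(u)-1$. The $k$ leaves at $u$ have value $y_u/t$, so (1) at $u$ becomes
$$y_j=\Bigl(t+k-\frac kt\Bigr)y_u,\qquad\text{where $k\le1$ if $u\in S$, by (3).}\tag{4}$$

The values at the neighbors of $v_{i-1}$ sum to 0 by (1), so $v_{i-1}$ has a neighbor $u\in S$ other than $v_i$. By the choice of $i$, it is a child. Since $y_{i-1}=0$ and $t\neq0$, identity (4) forces $k=1$ and $t+1-1/t=0$. This proves (a).

If $v_j\in S$, then (4) shows that each of its children lies in $S$ and has $k\ne1$, hence is a leaf. There is exactly one child, by (3) and $d(v_j)\ge3$. This proves (b).

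Equation (1) at any $v_j\in S$ now reads
$$y_{j-1}+y_{j+1}=\Bigl(2+t-\frac1t\Bigr)y_j=y_j.\tag{5}$$
Taking $j=i$ gives $y_{i+1}=y_i\ne0$. Taking $j=i+1$ then gives $y_{i+2}=0$. These are (c) and (d). ∎

### 3.2 Classification under the degree condition

This subsection is not needed for Theorem 1. Dai [1] also proves that two pendant paths of length 2 at one vertex form an MPCS, and displays larger MPCSs with $8,12,\dots$ vertices. Recurrence (5) treats all of these together.

Let $(s_j)_{j\in\mathbb Z}$ be the solution of $s_{j-1}+s_{j+1}=s_j$ with $s_0=0$ and $s_1=1$. It repeats the block $0,1,1,0,-1,-1$, so $s_j=0$ exactly when $3\mid j$.

**Definition 2**

Let $m\ge0$. An *$m$-chain* in a tree is a path $x_{-1}x_0\cdots x_{3m+1}$ in which each $x_j$ with $3\nmid j$ has exactly one neighbor $w_j$ off the path, and $w_j$ is a leaf. Its *chain set* is
$$C=\{x_j,w_j:\ -1\le j\le 3m+1,\ 3\nmid j\}.$$

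Thus $|C|=4m+4$, and nothing is required of $x_0,x_3,\dots,x_{3m}$. The case $m=0$ of the next theorem is [1, Theorem 4].

**Theorem 2**

Every chain set $C$ in a tree is an MPCS.

**Proof** For either root $t$ of $1/t=1+t$, let $\boldsymbol y^{(t)}$ have value $s_j$ at $x_j$, value $s_j/t$ at $w_j$, and value 0 elsewhere. Its support is $C$. Equation (1) holds at each $w_j$ by construction, and at the two ends of the path because $1/t=1+t$. At $x_0,\dots,x_{3m}$ it reduces to $s_{j-1}+s_{j+1}=s_j$. At every other vertex both sides are 0. Hence $C$ is a PCS.

Now let $\boldsymbol z$ be any eigenvector supported within $C$, with eigenvalue $1-\tau$. If $\tau=0$, then $\boldsymbol z$ vanishes on the path by (2), and then at each $w_j$ by (1) at $x_j$. This is impossible, so $\tau\ne0$ and $z_{w_j}=z_{x_j}/\tau$.

For this $\tau$, the equations (1) at $x_{-1},x_0,\dots,x_{3m}$ successively express all entries of $\boldsymbol z$ as fixed multiples of $z_{x_{-1}}$. So $z_{x_{-1}}\ne0$, and $\boldsymbol z$ is unique up to a scalar. Since $z_{x_0}=0$, equation (1) at $x_{-1}$ gives $1/\tau=1+\tau$. Thus $\boldsymbol z$ is a multiple of $\boldsymbol y^{(\tau)}$, and its support is all of $C$. ∎

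**Theorem 3**

A vertex set $S$ of a lobster with spine $P$ satisfies the hypotheses of Theorem 1 if and only if it is the chain set of an $m$-chain, $m\ge1$, whose two ends lie off $P$ and whose other vertices lie on $P$.

**Proof** Such a chain set is an MPCS by Theorem 2. It meets $P$, and only in vertices of degree 3.

Conversely, keep the notation of the proof of Theorem 1 and put $a=i-1$. Let $b>a$ be the least index such that $v_b\notin S$ and $v_b$ has a child in $S$. Such an index exists, by the proof of (a) with the spine reversed.

For $a<j<b$ we have $y_{j-1}+y_{j+1}=y_j$. This is (5) if $v_j\in S$, and otherwise both sides are 0 by (1). Hence $y_{a+j}=s_jy_i$ for $0\le j\le b-a$. As $y_b=0$, we get $b-a=3m$ with $m\ge1$.

Choose children $u,u'\in S$ of $v_a,v_b$, respectively. By (4), each is adjacent to exactly one leaf. Together with (b), this shows that $u\,v_a\cdots v_b\,u'$ is an $m$-chain. Its chain set lies in $S$ by (2) and is a PCS by Theorem 2, so it equals $S$. ∎

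## 4. Examples

### 4.1 A chain set with eight vertices

Take the spine $v_1\cdots v_8$. Attach a path of length 2 at each of $v_3,v_6$, and a leaf at each of $v_4,v_5$. Let $\varphi=(1+\sqrt5)/2$. Give the spine the values $0,0,0,1,1,0,0,0$, give the leaves at $v_4,v_5$ the value $\varphi$, and give each attached path the values $-1,-\varphi$, read outwards. This is an eigenvector for $\lambda=(3-\sqrt5)/2$. Its support is the chain set of a 1-chain, and Theorem 1 applies with $i=4$.

### 4.2 An MPCS outside the degree condition

Take the spine $v_1\cdots v_8$ again. Attach two paths of length 2 at $v_4$ and one at $v_6$. Give the spine the values
$$-1,\ 0,\ 1,\ 1,\ 2,\ 1,\ 0,\ -1,$$
and give each attached path the values $0,-1$, read outwards. Then (1) holds with $t=0$.

The support $S$ is minimal. Any eigenvector supported within $S$ vanishes at the five neighbors of leaves. If it had $t\ne0$, it would vanish at all leaves by (2), and then at $v_3,v_4,v_6$ and finally $v_5$ by (1). So $t=0$, and (1) determines the vector from its value at $v_1$.

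Thus the eigenvalue 1 can occur when the degree condition is dropped. Also, $S$ contains the tips of both paths at $v_4$ but neither middle vertex. So the normalization in [1, (4)], which allows at most one such tip at each spine vertex, does not follow from minimality and the exclusion of 0-chain sets alone. Our proof does not assume it. Under the hypotheses of Theorem 1, it follows from Theorem 3.

## 5. Conclusion

Consider an MPCS of a lobster that meets the spine, and only in vertices of degree at least 3. Its first spine vertex forces $\lambda^2-3\lambda+1=0$, and the eigenvalue equation at its spine vertices then becomes $y_{j-1}+y_{j+1}=y_j$. Two steps of this recurrence complete the proof of Dai's structure theorem, and continuing it identifies the entire set.

We have not classified the MPCSs that contain a spine vertex of degree 1 or 2, and we make no claim about the experimental success rate of the leader selection algorithm in [1].

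## References

[1] L. Dai. Minimal leader set for controllability of $k$-distant trees. arXiv:2202.02741, 2022.

[2] H. G. Tanner. On the controllability of nearest neighbor interconnections. *43rd IEEE Conference on Decision and Control*, 2004, 2467–2472.

[3] M. Ji and M. Egerstedt. A graph-theoretic characterization of controllability for multi-agent systems. *Proceedings of the American Control Conference*, 2007, 4588–4593.

[4] Z. Ji and H. Yu. A new perspective to graphical characterization of multiagent controllability. *IEEE Transactions on Cybernetics*, 47(6), 2017, 1471–1483.

[5] Z. Ji, H. Lin and H. Yu. Leaders in multi-agent controllability under consensus algorithm and tree topology. *Systems & Control Letters*, 61(9), 2012, 918–925.

[6] L. Dai, D. Yu and Z. Xie. On the leaders' graphical characterization for controllability of path related graphs. arXiv:1906.03384, 2019.

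[7] L. Dai. Minimum leader selection for structural controllability of undirected graphs with leader-follower framework. arXiv:2112.01169, 2021.

[8] I. Faria. Permanental roots and the star degree of a graph. *Linear Algebra and its Applications*, 64, 1985, 255–265.

[9] R. Merris. Laplacian graph eigenvectors. *Linear Algebra and its Applications*, 278, 1998, 221–236.

[10] H. Gernandt and J. P. Pade. Schur reduction of trees and extremal entries of the Fiedler vector. arXiv:1807.01084, 2018.
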